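# A short proof of the completion-time bounds for irregular Tree Gradient Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree Gradient Coding aggregates gradients along a tree in which each parent waits for only some of its children. Kulkarni gave asymptotic lower and upper bounds on the expected length of an epoch for two-level trees with fan-outs $n_1$ and $n_2$. The model has a fixed straggler ratio, independent shifted exponential computation times, and parents that receive one message at a time.

We give a short, self-contained proof of both bounds. The lower bound, for fixed positive communication time, comes from counting messages and uses no probability. The upper bound comes from Chebyshev's inequality, applied once per level. Its error is $O(\min(n_1,n_2)^{-1/3})$ as both fan-outs grow, whatever their relative size. For fixed positive communication time, and workers that can receive while computing, we also determine the expected completion time up to $o(1)$ as the number of workers grows.

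# Chapter 1. Introduction

An epoch of distributed gradient descent can be delayed by slow workers and by queues at the nodes that collect results. Gradient Coding [2] deals with slow workers by replicating data. Tree Gradient Coding (TGC) [3] also shortens the queues, by sharing the work of collection among the nodes of a tree. The *completion time* $T_C$ of an epoch reflects both kinds of delay.

## 1.1 Problem gap and Contributions

The main result of Kulkarni [1, (3.8)–(3.9)] is a pair of asymptotic bounds on $\mathbb E[T_C]$ for two-level trees whose levels may have different fan-outs. The lower bound there uses expected order statistics and an estimate of how many transmissions overlap with computation. The upper bound uses a concentration lemma from [3], a union bound over all sibling groups, conditioning on two auxiliary events, and the expected maximum of all computation times.

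Most of the upper-bound argument is spent showing that *every* sibling group finishes in time. The master does not need this, because it can treat a slow branch as one more straggler. We therefore track only the probability that a single node misses a deadline. The contributions are as follows.

1. We prove both bounds with Chebyshev's inequality as the only outside tool (Section 3.3).
2. The proof needs no relation between $n_1$ and $n_2$. By contrast, the union-bound term discarded in [1, (3.25)] does not tend to zero when, for example, $n_1$ is exponential in $n_2$.
3. As a supplement, we show that the message count behind the lower bound is asymptotically exact when the communication time is fixed and positive and workers can receive while computing (Section 3.4).

# Chapter 2. Background

## 2.1 Gradient Coding

For $0\le s<n$, the scheme of [2] gives each of $n$ workers a fraction $(s+1)/n$ of a dataset. Each worker returns one linear combination of partial gradients, and any $n-s$ of these messages determine the gradient of the dataset.

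## 2.2 Tree Gradient Coding

TGC [3] uses such a code at every parent. A worker keeps part of the data assigned to its subtree and encodes the rest among its children. Its message is its local gradient plus the gradient decoded from its children's messages.

### 2.2.1 Other literature on completion time

Reisizadeh and Pedarsani [4] analyze a single parent that receives one message at a time, including the regime in which communication dominates. Bounds for regular trees appear in [3, Theorem 2], and [1] treats unequal fan-outs. Like [1] and [4], we obtain an upper bound by allowing time for all transmissions after the necessary computations end.

The argument closest to ours is that of Park et al. [5, Appendix C], for a hierarchical model without queues, which they base on an idea of Lee, Suh and Ramchandran [6]. They fix a deadline and bound the binomial number of unfinished workers in a group by Hoeffding's inequality. They then take a union bound over groups and control the exceptional event through the expected maximum.

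We use the same binomial count, with two changes. Repeating the count at the master removes the union bound over groups. Keeping the factor $p$ in the binomial variance gives an integrable tail, which removes the exceptional event. Passing a failure probability through successive threshold decisions is a classical idea, going back at least to von Neumann [7].

# Chapter 3. Work

## 3.1 Model

We use the model of [1]. The master has $n_1$ children, which form level 1. Each of them has $n_2$ children, the leaves, which form level 2. The straggler ratio $\alpha\in(0,1)$ is fixed, and $s_i=\alpha n_i$ is an integer. A parent of level-$i$ nodes needs
$$k_i=n_i-s_i=(1-\alpha)n_i$$
messages.

Every worker processes a fraction $r_{\rm irr}$ of the $d$ data points, starting at time $0$. The computation times are independent copies of a variable $T\ge t_0$ with
$$\mathbb P[T>t_0+\sigma x]=e^{-x}\quad(x\ge0),\qquad t_0=a\,r_{\rm irr}d,\qquad \sigma=\frac{r_{\rm irr}d}{\mu}.$$
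The parameters $a\ge 0$, $\mu>0$ and $d$ are fixed.

A leaf is *ready* once its computation ends. A level-1 worker is ready once its computation has ended and it has received $k_2$ messages. The master is ready once it has received $k_1$ messages, and this time is $T_C$.

A ready worker offers its message to its parent. A parent receives one message at a time, each taking time $t_c$, and can do so while computing. As long as it needs messages, it does not idle when one is on offer. This gives the following rule, for $j\le k$ and $k$ at most the number of messages the parent needs.

> **(Q)** If by time $u$ a parent has received at least $j$ messages and at least $k$ of its children have become ready, then it has $k$ messages by time $u+(k-j)t_c$.

Indeed, from time $u$ until the $k$-th reception ends, one of those $k$ children has an undelivered message, so the parent receives without pause.

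## 3.2 Computation load

The load found in [1] for a tree with $L$ levels is
$$r_{{\rm irr},L}=\Big(\sum_{i=1}^L\rho_1\cdots\rho_i\Big)^{-1},\qquad \rho_i=\frac{n_i}{1+s_i},\tag{3.1}$$
and $r_{\rm irr}=r_{{\rm irr},2}$.

To check this, let $r$ be the common load and $v_i$ the fraction of the data assigned to a subtree rooted at level $i$. The allocation rule says that $1=\rho_1v_1$, that $v_i=r+\rho_{i+1}v_{i+1}$ for $i<L$, and that $v_L=r$. Substitution gives $1=r\sum_i\rho_1\cdots\rho_i$.

Since $\rho_1\ge1$, the load is at most $1$. We will use only the consequence $\sigma\le d/\mu$.

## 3.3 Asymptotic analysis

**Theorem 1.** *Consider the model of Section 3.1. For all $n_1,n_2$ and all $t_c>0$,*
$$\mathbb E[T_C]\ \ge\ \frac{r_{\rm irr}d}{\mu}\log\frac1\alpha+a\,r_{\rm irr}d+\big(\max(n_1,n_2)(1-\alpha)-c+1\big)t_c,\tag{3.2}$$
*where $c=(\sigma/t_c)\log(1/\alpha)$. As $\min(n_1,n_2)\to\infty$, uniformly in $t_c\ge0$,*
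$$\mathbb E[T_C]\ \le\ \frac{r_{\rm irr}d}{\mu}\log\frac1\alpha+a\,r_{\rm irr}d+(n_1+n_2)(1-\alpha)t_c+O\big(\min(n_1,n_2)^{-1/3}\big).\tag{3.3}$$

The lower bound in [1] has $o(\max(n_1,n_2))$ in place of $c$, allows a further $o(1)$ error, and is derived assuming $t_c>\mathbb E[T]$. Under that assumption $c<\log(1/\alpha)$, and $c$ is also bounded for any fixed $t_c>0$. The upper bound in [1] is (3.3) with error $o(1)$. Thus Theorem 1 implies both bounds.

**Proof.** Put
$$D=t_0+(k_1+k_2)t_c .$$

*Lower bound.* No leaf is ready before time $t_0$. Hence no level-1 worker is ready before $t_0+k_2t_c$, after which the master must still receive $k_1$ messages. So, in every outcome,
$$T_C\ge D.\tag{3.4}$$
Since $k_1,k_2\ge1$, we have $D\ge t_0+(\max(k_1,k_2)+1)t_c$. This last expression equals the right side of (3.2), because $ct_c=\sigma\log(1/\alpha)$.

*Upper bound.* For $x\ge0$, assign the following deadlines:

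- $t_0+\sigma x$ to each leaf;
- $t_0+\sigma x+k_2t_c$ to each level-1 worker;
- $D+\sigma x$ to the master.

Call a node *late* if it is not ready by its deadline. Let $p_2(x)$, $p_1(x)$ and $p_0(x)$ be the respective probabilities of being late.

By (Q) with $j=0$, a level-1 worker can be late only if its own computation lasts beyond $t_0+\sigma x$ or more than $\alpha n_2$ of its children are late. Likewise, the master can be late only if more than $\alpha n_1$ of its children are late. Siblings are late independently, since their ready times depend on disjoint subtrees. Writing $\varphi_n(p)=\mathbb P[\mathrm{Bin}(n,p)>\alpha n]$, we obtain
$$p_2=e^{-x},\qquad p_1\le e^{-x}+\varphi_{n_2}(p_2),\qquad p_0\le\varphi_{n_1}(p_1).\tag{3.5}$$

Let $\delta=\min(n_1,n_2)^{-1/3}$, and take the fan-outs large enough that $2\delta<\alpha$. For $n\in\{n_1,n_2\}$ and $p\le\alpha-\delta$, Chebyshev's inequality gives
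$$\varphi_n(p)\le\frac{np(1-p)}{(\delta n)^2}\le\delta p.\tag{3.6}$$

Now let $x\ge x_0:=\log\frac1{\alpha-2\delta}$, so that $p_2\le\alpha-2\delta$. Applying (3.6) at each level of (3.5) yields
$$p_1\le(1+\delta)e^{-x}\le\alpha-\delta,\qquad\text{and then}\qquad p_0\le\delta p_1\le2\delta e^{-x}.$$
Since $p_0(x)=\mathbb P[T_C-D>\sigma x]$ and $T_C\ge D$,
$$\mathbb E[T_C]-D=\sigma\int_0^\infty p_0(x)\,dx\le\sigma(x_0+2\delta).\tag{3.7}$$
Finally, $x_0=\log(1/\alpha)+O(\delta)$ and $\sigma\le d/\mu$, which gives (3.3). ∎

**Remark (more levels).** The same proof works for $L$ levels with common straggler ratio $\alpha$. Use the load (3.1), put $D=t_0+(k_1+\dots+k_L)t_c$, and suppose $\delta=(\min_i n_i)^{-1/3}<\alpha/2$. Give level $i$ the deadline $t_0+\sigma x+(k_{i+1}+\dots+k_L)t_c$.

Then $p_L=e^{-x}$ and $p_i\le e^{-x}+\varphi_{n_{i+1}}(p_{i+1})$ for $1\le i<L$. For $x\ge x_0$, (3.6) carries the bound $p_i\le\min(\alpha-\delta,\,2e^{-x})$ from the leaves up to level 1, so again $p_0\le2\delta e^{-x}$. Hence $D\le\mathbb E[T_C]\le D+\sigma(x_0+2\delta)$ at every depth.

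## 3.4 Exact asymptotics for fixed communication time

The proof of Theorem 1 does not use this section. Here we close the gap between the bounds for fixed $t_c>0$. The result also gives the upper bound of [1] when only one fan-out grows, as in the simulations there.

**Proposition 2.** *In the model of Section 3.1, fix $t_c>0$. As $\max(n_1,n_2)\to\infty$,*
$$\mathbb E[T_C]=a\,r_{\rm irr}d+(n_1+n_2)(1-\alpha)t_c+o(1).$$

**Proof.** Markov's inequality gives $\varphi_n(p)\le p/\alpha$. So (3.5) implies $p_i(x)\le2\alpha^{-2}e^{-x}$ for every tree, every $x\ge0$ and $i=0,1,2$. By the equality in (3.7) and dominated convergence, it suffices to prove that $p_0(x)\to0$ for each fixed $x>0$.

Extending a deadline by $ht_c$ increases $x$ by $ht_c/\sigma\ge h\mu t_c/d$. We can therefore fix a positive integer $h$, independent of the tree, such that each worker misses its deadline by more than $ht_c$ with probability at most $\alpha/2$.

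*Claim.* Suppose a parent has $n\to\infty$ children, each meeting their common deadline $v$ with probability bounded away from zero. Then, with probability tending to one, the parent has $k=(1-\alpha)n$ messages by time $v+kt_c$.

Indeed, by Chebyshev's inequality, with probability tending to one at least $h$ children are ready by $v$ and at least $k$ are ready by $v+ht_c$. Once $k\ge h$, rule (Q) gives $h$ messages by $v+ht_c$. A second use of (Q), with $j=h$, proves the claim.

Passing to subsequences, we need only consider two cases.

*Case 1: $n_2\to\infty$.* A leaf is on time with probability $1-e^{-x}$, so the claim applies to a level-1 worker. That worker's own computation overruns its deadline with probability $e^{-x-k_2t_c/\sigma}\to0$. Hence $p_1\to0$, and $p_0\le p_1/\alpha\to0$.

*Case 2: $n_2$ is constant and $n_1\to\infty$.* A level-1 worker is on time whenever it and all its children finish computing by $t_0+\sigma x$. This has the constant positive probability $(1-e^{-x})^{n_2+1}$. The claim therefore applies to the master, and $p_0\to0$. ∎

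# Chapter 4. Conclusion

Both completion-time bounds of [1] follow from comparing $T_C$ with the deterministic time $D$. Counting messages shows that $T_C\ge D$, and counting late children bounds the tail of $T_C-D$. For fixed $t_c>0$ in the model of Section 3.1, the expected excess tends to zero as the tree grows. The term $\sigma\log(1/\alpha)$ in the upper bound is then slack, because slower workers finish while earlier messages are being received.

# Chapter 5. Future Work

We have not optimized the exponent $1/3$ in (3.3). It would also be useful to find the analogue of Proposition 2 when $t_c$ is of order $1/\max(n_1,n_2)$, where total communication and computation times are comparable. For a single level, that regime is studied in [4].
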